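# A short proof that the quantum Lovász number is a homomorphism monotone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-error transmission of a quantum source over a noisy channel is governed by homomorphisms of non-commutative graphs. Stahlke proved that the quantum Lovász number of Duan, Severini, and Winter is monotone under these homomorphisms, with or without entanglement assistance. Both of his proofs depend on semidefinite programming duality. We derive the full theorem directly from the definitions, using one conjugation by an isometry and one Schmidt decomposition.

The same idea gives a short proof of his result that one-shot zero-error communication can require a non-maximally entangled state. For his family of channels we determine exactly which finite-dimensional pure states make such communication possible. This lowers the input dimension of his one-qubit example from 52 to 4.

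## I. Introduction

Suppose that Alice and Bob each hold part of a state drawn from a known collection. Alice may use a noisy quantum channel once, after which Bob has to identify the state with certainty. Stahlke [1] associated an operator space $S$ with the source and another, $T$, with the channel. He showed that the task is possible exactly when there is a *homomorphism* $S\to T$. When shared entanglement is allowed, the criterion is an *entanglement assisted homomorphism* $S\stackrel{*}{\to}T$.

The main theorem of [1] is a necessary condition for these relations, in terms of the Lovász number $\bar\vartheta$ introduced in [2]. For trace-free non-commutative graphs on finite-dimensional spaces,

$$
S\to T\ \text{ or }\ S\stackrel{*}{\to}T
\quad\Longrightarrow\quad
\bar\vartheta(S)\le\bar\vartheta(T).
$$

Its consequences include a sandwich theorem and the optimality of dense coding and teleportation.

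We prove this by following eigenvalues. The number $\bar\vartheta(S)-1$ is the greatest eigenvalue that a Hermitian block matrix with blocks in $S$ can have when none of its eigenvalues is below $-1$. A homomorphism conjugates such a matrix by an isometry. The result has blocks in $T$ and the same nonzero eigenvalues. Entanglement multiplies the eigenvalues by numbers in $(0,1]$, one of which is $1$, so it does no harm.

Section II contains the definitions, and Section III proves the theorem. In Section IV we follow singular values in the same way to obtain a channel that needs non-maximal entanglement. Section V lists some remaining questions.

### A. Relation to prior work

The number $\vartheta$ and its description by extreme eigenvalues are due to Lovász [3]. Beigi [4] and Duan, Severini, and Winter [2] showed that it bounds entanglement assisted zero-error capacity. For classical graphs, Cubitt *et al.* [5] proved monotonicity under entanglement assisted homomorphisms, using a Gram matrix relaxation and the minimization program for $\vartheta$. Mghirbi and Douglas [6] recently proved such monotonicity for a continuum of classical graph parameters, using data processing for Rényi divergences.

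The non-commutative statement is Theorem 19 of [1]. There the entanglement is first removed by a separate lemma, and two proofs are given for the unassisted case. The first cites two corollaries of [2], on tensor products and on subgraphs, which that paper derives from the dual semidefinite program. The second transports a solution of the dual program along the homomorphism and estimates its partial trace by a diagram calculation. Each therefore needs the conversion of $\bar\vartheta$ into a semidefinite program, the computation of its dual, and strong duality. The proof below needs none of these. We know of no earlier proof of the full statement that avoids them.

The individual steps have precedents. The closest is the bound on the entanglement assisted independence number in [2, Sec. IV], which treats the case where $S$ is a classical complete graph by building a feasible operator from a code. Tensoring a feasible operator with a rescaled resource occurs in [1, Lemma 18]. Shrinking an ancilla by a Schmidt decomposition is standard, and appears in [2, Sec. V] and in the theory of completely bounded maps [7]. Our contribution is to observe that an arbitrary homomorphism can be handled in this direct way, once its environment is counted as part of the ancilla. Every step is proved here.

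The channels of Section IV come from [1, Theorem 34], and were inspired by an example of Duan [8]. In [1] they are analyzed through a non-commutative Schrijver number, its monotonicity, and a formula for its dependence on the resource. We replace that analysis with a comparison of singular values. Mančinska [9] has recently obtained a separation for a *classical* channel, which does not follow from our argument.

## II. Non-commutative graphs

Hilbert spaces are complex and finite dimensional. We write $\mathcal L(A)$ for the operators on $A$ and $\|\cdot\|$ for the operator norm. The notation $M\succeq N$ means that $M-N$ is positive semidefinite. A *trace-free non-commutative graph* is a subspace $S\subseteq\mathcal L(A)$ that is closed under adjoints and whose elements all have trace zero.

**Definition 1** ([2]; [1, Definition 6]). For a trace-free non-commutative graph $S\subseteq\mathcal L(A)$,

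$$
\bar\vartheta(S)=\max\{\|I+X\| : X\in S\otimes\mathcal L(A'),\ X\succeq -I\},
\tag{1}
$$

where the ancilla $A'$ satisfies $\dim A'=\dim A$.

The feasible set is closed and contains $0$. It is bounded because $I+X$ is positive semidefinite with fixed trace, so the maximum is attained.

**Definition 2** ([1, Definitions 7 and 15]). Let $S\subseteq\mathcal L(A)$ and $T\subseteq\mathcal L(B)$ be trace-free non-commutative graphs. We write $S\stackrel{*}{\to}T$ if there are Hilbert spaces $C$ and $D$, a positive definite $\Lambda\in\mathcal L(D)$, and an isometry $J:D\otimes A\to B\otimes C$ such that

$$
J(\Lambda\otimes S)J^\dagger\subseteq T\otimes\mathcal L(C).
\tag{2}
$$

We write $S\to T$ if this is possible with $D=\mathbb C$ and $\Lambda=1$.

Up to normalization, $\Lambda$ is Alice's reduced state of the shared resource. The isometry $J$ is her encoding and $C$ is its environment. If $J=\sum_i E_i\otimes|i\rangle$, then (2) says that $E_i(\Lambda\otimes S)E_j^\dagger\subseteq T$ for all $i,j$. This is the Kraus form of the definition.

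The classical and quantum complete graphs on $\mathbb C^n$ are

$$
K_n=\operatorname{span}\{|a\rangle\langle b| : a\ne b\},
\qquad
Q_n=\{M:\operatorname{Tr}M=0\}.
$$

The entanglement assisted clique and chromatic numbers are

$$
\omega_*(S)=\max\{n:K_n\stackrel{*}{\to}S\},
\qquad
\chi_*(S)=\min\{n:S\stackrel{*}{\to}K_n\}.
$$

Replacing $K_n$ with $Q_n$ defines $\omega_{q*}(S)$ and $\chi_{q*}(S)$.

## III. $\bar\vartheta$ is monotone

We will twice use the following observation: if $M\succeq -I$ and $\|V\|\le1$, then

$$
VMV^\dagger\succeq -VV^\dagger\succeq -I.
\tag{3}
$$

**Theorem 3** ([1, Theorem 19]). *Let $S\subseteq\mathcal L(A)$ and $T\subseteq\mathcal L(B)$ be trace-free non-commutative graphs with $S\to T$ or $S\stackrel{*}{\to}T$. Then $\bar\vartheta(S)\le\bar\vartheta(T)$.*

*Proof.* In either case there are $\Lambda$ and $J$ satisfying (2). Rescale $\Lambda$ so that $\|\Lambda\|=1$. Let $X$ be optimal in (1), and put $t=\bar\vartheta(S)-1$. Choose unit vectors with $\Lambda|u\rangle=|u\rangle$ and $X|x\rangle=t|x\rangle$. Using the isometry $V=J\otimes I_{A'}$, define

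$$
Y=V(\Lambda\otimes X)V^\dagger,
\qquad
|y\rangle=V(|u\rangle\otimes|x\rangle).
$$

By (2), $Y\in T\otimes\mathcal L(C\otimes A')$. Since $\Lambda\otimes X\succeq-\Lambda\otimes I\succeq -I$, (3) gives $Y\succeq -I$. Since $V^\dagger V=I$, the vector $|y\rangle$ has unit length and $\langle y|Y|y\rangle=t$.

It remains to replace the ancilla $C\otimes A'$ by a space $B'$ of dimension $\dim B$. Take a Schmidt decomposition

$$
|y\rangle=\sum_{k=1}^{r}s_k\,|b_k\rangle_B\otimes|f_k\rangle_{C\otimes A'},
\qquad r\le\dim B,
$$

and let $W=I_B\otimes\sum_{k=1}^r|k\rangle_{B'}\langle f_k|$. Then $\|W\|=1$ and $W^\dagger W|y\rangle=|y\rangle$. The operator $Z=WYW^\dagger$ lies in $T\otimes\mathcal L(B')$ because $W$ acts only on the ancilla, and $Z\succeq -I$ by (3). So $Z$ is feasible for $\bar\vartheta(T)$. Evaluating on the unit vector $W|y\rangle$ gives

$$
\bar\vartheta(T)\ \ge\ 1+\langle y|W^\dagger ZW|y\rangle
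\ =\ 1+\langle y|Y|y\rangle
\ =\ \bar\vartheta(S).
\qquad\blacksquare
$$

The second paragraph is needed only because (1) fixes the size of the ancilla. In [2] the Lovász number is first defined as a supremum over all ancilla sizes, and with that definition the first paragraph is the whole proof.

The sandwich theorem now also follows without duality.

**Corollary 4** ([1, Corollary 20]). *Every trace-free non-commutative graph $S$ satisfies*

$$
\omega_*(S)\le\bar\vartheta(S)\le\chi_*(S),
\qquad
\omega_{q*}(S)\le\sqrt{\bar\vartheta(S)}\le\chi_{q*}(S).
$$

*Proof.* By Theorem 3 it suffices to check the known values $\bar\vartheta(K_n)=n$ and $\bar\vartheta(Q_n)=n^2$. They are achieved in (1) by

$$
X=\sum_{a\ne b}|a\rangle\langle b|\otimes I
\qquad\text{and}\qquad
X=n\sum_{a,b}|aa\rangle\langle bb|-I,
$$

respectively. For the upper bounds we use the usual averaging argument. Suppose that unitaries $U_1=I,U_2,\dots,U_m$ satisfy $\sum_jU_jMU_j^\dagger=0$ for every $M$ in the graph. Then every feasible $X$ obeys

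$$
I+X\preceq\sum_{j=1}^m(U_j\otimes I)(I+X)(U_j\otimes I)^\dagger=mI.
$$

For $K_n$ take the $n$ powers of $\sum_a e^{2\pi i a/n}|a\rangle\langle a|$. For $Q_n$ take the $n^2$ generalized Pauli operators. $\blacksquare$

## IV. Channels that need non-maximal entanglement

Theorem 3 uses only the largest eigenvalue of the resource. Keeping track of the others shows which resources a channel can use.

A channel with input space $B$ and Kraus operators $\{N_j\}$ has the *distinguishability graph*

$$
T=\{M\in\mathcal L(B):\operatorname{Tr}(N_j^\dagger N_kM)=0\text{ for all }j,k\}.
$$

Every trace-free non-commutative graph $T$ arises in this way [8]. To see this, take a Hermitian basis $H_1,\dots,H_r$ of the Hilbert–Schmidt complement $T^\perp$, with $\|H_l\|\le1$. Since $I\in T^\perp$, the $2r$ operators $(I\pm H_l)/(2r)$ span $T^\perp$. They are positive semidefinite and sum to $I$. Call them $P_j$ and put $N_j=\sqrt{P_j}\otimes|j\rangle$. Then $N_j^\dagger N_k=\delta_{jk}P_j$, as required.

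To construct a decoder we use the Knill–Laflamme theorem [10]: a channel with Kraus operators $\{F_j\}$ can be undone by another channel if and only if every $F_j^\dagger F_k$ is a multiple of the identity.

**Theorem 5.** *Let $n\ge2$, and let $\Lambda$ be a positive definite density operator on $D$. Consider a channel with input space $B=D\otimes\mathbb C^n$ and distinguishability graph $T=\Lambda\otimes Q_n$. Suppose that Alice and Bob share a finite-dimensional pure state $|\gamma\rangle$, and let $\Gamma$ be Alice's reduced state, restricted to its support. For one use of the channel, with zero error, the following are equivalent.*

1. *Alice can send one classical bit.*
2. *$\Gamma$ is unitarily equivalent to $\Lambda\otimes\Gamma'$ for some positive definite density operator $\Gamma'$.*
3. *Alice can send an arbitrary quantum state of dimension $n$.*

*Proof.* $(1\Rightarrow2)$: To send $a\in\{0,1\}$, Alice applies an encoding channel to her share of $|\gamma\rangle$. Dilate the two encodings to isometries $V_0,V_1$ into a common space $B\otimes C$. The support of Bob's state is spanned by the vectors

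$$
|\psi_{ajc}\rangle=\big((N_j\otimes\langle c|)V_a\otimes I\big)|\gamma\rangle,
$$

where $|c\rangle$ runs over an orthonormal basis of $C$. Zero error requires the two supports to be orthogonal, so for all $j,k,c,d$,

$$
0=\langle\psi_{1jc}|\psi_{0kd}\rangle
=\operatorname{Tr}\big[(N_j^\dagger N_k\otimes|c\rangle\langle d|)\,V_0\Gamma V_1^\dagger\big].
$$

Thus $V_0\Gamma V_1^\dagger\in T\otimes\mathcal L(C)$, which means that

$$
V_0\Gamma V_1^\dagger=\Lambda\otimes M
$$

for some $M\in Q_n\otimes\mathcal L(C)$. Applying $R\mapsto|R|=(R^\dagger R)^{1/2}$ to both sides gives $V_1\Gamma V_1^\dagger=\Lambda\otimes|M|$. Take $\Gamma'$ to be the restriction of $|M|$ to its support.

$(2\Rightarrow3)$: By the Schmidt decomposition, $|\gamma\rangle$ is equivalent under local isometries to $|\lambda\rangle\otimes|\gamma'\rangle$, where $|\lambda\rangle$ purifies $\Lambda$. The parties discard $|\gamma'\rangle$. Alice feeds her share of $|\lambda\rangle$ into the factor $D$ of the channel input, and her message into $\mathbb C^n$. The resulting channel from the message to Bob's systems has Kraus operators $F_j=(N_j\otimes I)(|\lambda\rangle\otimes I_n)$, where the first identity acts on Bob's share. For every $q\in Q_n$,

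$$
\operatorname{Tr}(F_j^\dagger F_k\,q)
=\operatorname{Tr}\big(N_j^\dagger N_k(\Lambda\otimes q)\big)=0.
$$

Hence each $F_j^\dagger F_k$ is a multiple of the identity, and Bob can recover the message.

$(3\Rightarrow1)$: Alice sends one of two orthogonal states. $\blacksquare$

**Corollary 6.** *For every $n\ge2$ there is a channel of input dimension $2n$ with the following property. With a suitable shared state, one use transmits an $n$-dimensional quantum state without error. With a maximally entangled state of any finite dimension, one use cannot transmit a single error-free bit.*

*Proof.* Apply Theorem 5 with $\Lambda=\operatorname{diag}(1/3,2/3)$. The resource with $\Gamma=\Lambda$ satisfies condition 2. For a maximally entangled state, all eigenvalues of $\Gamma$ are equal. But any eigenvalue $g>0$ of $\Gamma'$ gives two distinct eigenvalues $g/3$ and $2g/3$ of $\Lambda\otimes\Gamma'$, so condition 2 fails. $\blacksquare$

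This contains Theorem 34 of [1]. The argument there requires $\|\Lambda\|\operatorname{Tr}\Lambda/\operatorname{Tr}\Lambda^2>n^2-1$, which for $n=2$ leads to $\dim D=26$ and input dimension 52. By Theorem 5, it is enough that $\Lambda$ is not a multiple of the identity.

## V. Conclusion

The monotonicity of $\bar\vartheta$ follows from its defining maximization, because conjugation by an isometry preserves nonzero eigenvalues and the environment can be absorbed into the ancilla. The corresponding fact about singular values determines the pure states that permit one-shot zero-error communication through the channels with graph $\Lambda\otimes Q_n$.

We have not reproved the monotonicity of the Schrijver and Szegedy numbers of [1], since neither result above needs it. Two questions are left by our approach.

- The block coding bound of [1] combines Theorem 3 with the multiplicativity of $\bar\vartheta$, for which [2] uses duality. Does multiplicativity also have a short proof from (1)?
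- Theorem 5 concerns a single use of the channel. What asymptotic zero-error rate do these channels have when only maximally entangled states may be shared?
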